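\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf{T}}}

\title{\Large A Short Analysis of Randomized Rounding for the\\
Metric Asymmetric Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goemans, Harvey, Jain and Singh showed that, for costs satisfying the triangle inequality,
randomized rounding turns a Held-Karp solution of the asymmetric traveling salesman problem into a
tour while losing a factor $O(\log n)$, with high probability.
We give a simpler proof, in which one short induction replaces both the cut-counting theorem and
the summation over small and large cuts.
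We also give a short deterministic proof that the integrality gap is at most $2\ln n$.
\end{abstract}

\section{Introduction}

An instance of the asymmetric traveling salesman problem (ATSP) consists of a set $V$ of $n\ge 2$
vertices and a cost $c_{u,v}\ge 0$ for each arc $(u,v)$ in the set $A$ of ordered pairs of distinct
vertices. We put $c_{v,v}=0$, and throughout we require the triangle inequality
$c_{u,w}\le c_{u,v}+c_{v,w}$. The goal is a cheapest \emph{tour}, that is, a directed cycle through
all of $V$. It suffices to find a cheap connected Eulerian multigraph on $V$, since following an
Euler circuit and skipping repeated vertices does not increase the cost.

A \emph{cut} is a set $U$ with $\emptyset\ne U\subsetneq V$. We write $\delta^+(U)$ for the arcs
leaving $U$, $\delta^-(U)$ for the arcs entering it, and $\delta(U)$ for their union. The total
weight that $x\in\bR_+^A$ puts on $F\subseteq A$ is $x(F)$. We call $x$ a \emph{circulation} if
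$x(\delta^+(\{v\}))=x(\delta^-(\{v\}))$ for every $v$. The Held-Karp relaxation is
\[
\min\bigl\{\, c\T x \;:\; x\in\bR_+^A \text{ is a circulation and }
x(\delta^+(U))\ge 1 \text{ for every cut } U \,\bigr\}.
\]
Adding the balance equations over $U$ shows that a feasible $x$ satisfies
\begin{equation}\label{eq:cuts}
x(\delta^+(U)) \;=\; x(\delta^-(U)) \;=\; \tfrac12\,x(\delta(U)) \;\ge\; 1
\qquad\text{for every cut } U.
\end{equation}

The first $O(\log n)$-approximation was the cycle cover algorithm of Frieze, Galbiati and Maffioli
\cite{FGM}, which Williamson \cite{W90} analyzed against the relaxation. Much longer arguments now
give $O(\log n/\log\log n)$ \cite{AGMOS} and constant factors \cite{STV,TV,HY}. Our subject is the
theorem of Goemans, Harvey, Jain and Singh \cite{GHJS} that independent sampling, followed by one
flow computation, already achieves $O(\log n)$. Their algorithm is recalled in
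Section~\ref{sec:alg}.

\begin{theorem}\label{thm:main}
Let $c$ satisfy the triangle inequality, let $x$ be any feasible solution of the relaxation, and let
$K=\lceil 100\ln n\rceil$. With probability at least $1-3n^{-4}$, the randomized rounding algorithm
returns a tour of cost at most $4K\,c\T x$.
\end{theorem}

An optimal $x$ can be computed in polynomial time, so this gives an $O(\log n)$-approximation
algorithm and the same bound on the integrality gap.

The proof in \cite{GHJS} follows Karger's sampling argument \cite{K99}. It passes to an undirected
graph, quotes Karger's bound on the number of near-minimum cuts, sorts the cuts by value, and adds
up two-sided Chernoff bounds in two separate ranges. We do not count or sort cuts. The whole union
bound is one function $Z(t)$, which we estimate by induction on $n$. The only probabilistic tool is
Markov's inequality. The patching step is that of \cite{GHJS}, and uses Hoffman's circulation theorem.

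The estimate for $Z$ should not be regarded as a new inequality. Up to normalization, $Z$ is the
expected number of failed cuts studied in network reliability \cite{K20,CHLP}. The comparison with a
cycle that lies behind our bound goes back to Lomonosov and Polesskii \cite{LP}, and averaging over
the edge to be contracted is the idea of Karger's contraction algorithm. Our contribution is to
prove the estimate directly in a few lines, and to use it in place of cut counting.

If one wants only the integrality gap, the shortest earlier route known to us is through cycle
covers \cite{FGM,W90}. It needs integrality of the assignment polytope, and the theorem that deleting
vertices cannot increase the Held-Karp value, usually proved by splitting off (see \cite{TV}).
Section~\ref{sec:det} gives a proof that needs neither. Theorem~\ref{thm:main} is proved entirely
within Section~\ref{sec:alg}.

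\section{The Algorithm}\label{sec:alg}

Fix a feasible $x$. The algorithm has a sampling step and a patching step.
\begin{enumerate}
\item Round each $x_a$ to $\lfloor x_a\rfloor+1$ with probability $x_a-\lfloor x_a\rfloor$, and to
$\lfloor x_a\rfloor$ otherwise. Do this $K$ times, with all choices independent, and let
$z\in\bZ_+^A$ be the sum of the results.
\item Find an integral circulation $y$ with $z\le y\le 2z$, and shortcut it to a tour.
\end{enumerate}
In \cite{GHJS} the solution is first normalized so that $x\le 1$. Step~1 is then exactly their
sampling, and $y-z$ is their patch. We will not need the normalization.

Each $z_a$ is a sum of independent $0/1$ variables whose means add up to $Kx_a$. If such a variable
$\xi$ has mean $p$, then $\E\,r^\xi=1+p(r-1)\le e^{p(r-1)}$. Hence, for any numbers $r_a>0$,
\begin{equation}\label{eq:moment}
\E\prod_{a\in A} r_a^{\,z_a} \;\le\; \exp\Bigl(K\sum_{a\in A}(r_a-1)\,x_a\Bigr).
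\end{equation}

\subsection{The sample is nearly balanced}

We begin with the estimate that handles all cuts at once.

\begin{claim}\label{clm:sum}
Let $x$ be nonnegative arc weights on $n\ge1$ vertices, with $x(\delta(U))\ge2$ for every cut $U$.
Then for all $t\ge0$,
\[
Z(t) \;:=\; \sum_{\text{cuts } U} e^{-t\,x(\delta(U))} \;\le\; f_n(t) \;:=\; (1+e^{-t})^n-1 .
\]
\end{claim}

\begin{proof}
We use induction on $n$. For $n=1$ the sum is empty, so let $n\ge2$. For an arc $a$, let $Z_a$ be
the part of the sum with $a\notin\delta(U)$. These are exactly the cuts of the graph obtained by
merging the two ends of $a$, and merging preserves their values. So $Z_a\le f_{n-1}$ by induction.
Also $Z_a\le Z$, and $x(A)=\frac12\sum_v x(\delta(\{v\}))\ge n$. Differentiating $Z$ term by term
therefore gives
\[
-Z' \;=\; \sum_{a\in A} x_a\,(Z-Z_a) \;\ge\; n\,\min_{a\in A}\,(Z-Z_a) \;\ge\; n\,(Z-f_{n-1}).
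\]
On the other hand, $-f_n'=ne^{-t}(1+e^{-t})^{n-1}=n\,(f_n-f_{n-1})$. Subtracting, we get
$(Z-f_n)'+n(Z-f_n)\le0$, so $e^{nt}(Z-f_n)$ is nonincreasing. At $t=0$ it equals
$(2^n-2)-(2^n-1)<0$.
\end{proof}

Call a cut $U$ \emph{bad} if $z(\delta^+(U))\ge 2\,z(\delta^-(U))$. Apply \eqref{eq:moment} with
$r_a=5/4$ on $\delta^+(U)$, $r_a=(4/5)^2$ on $\delta^-(U)$, and $r_a=1$ elsewhere. Since
$\frac14-\frac9{25}=-0.11$, Markov's inequality and \eqref{eq:cuts} give
\[
\Pr[\,U\text{ is bad}\,]
\;\le\; \E\,(5/4)^{\,z(\delta^+(U))-2z(\delta^-(U))}
\;\le\; e^{-0.11\,K\,x(\delta^+(U))}
\;\le\; n^{-5\,x(\delta(U))}.
\]
Summing over $U$ and using Claim~\ref{clm:sum},
\begin{equation}\label{eq:bad}
\Pr[\,\text{some cut is bad}\,] \;\le\; Z(5\ln n) \;\le\; (1+n^{-5})^n-1 \;\le\; 2n^{-4}.
\end{equation}

\subsection{The sample is cheap}

The expected cost of $z$ is $K\,c\T x$. For a bound that holds with high probability, we need to
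know that no single arc costs more than $c\T x$. This follows from the standard ball-growing
argument, which we state in a form that will serve again in Section~\ref{sec:det}.

\begin{claim}\label{clm:ball}
Let $c\ge0$ satisfy the triangle inequality and let $x$ be feasible. For every cut $U$ and every
$s\in U$,
\[
\sum_{(u,v)\in A\,:\;v\in U} c_{u,v}\,x_{u,v} \;\ge\; \min_{u\notin U}\,c_{u,s}.
\]
\end{claim}

\begin{proof}
Let $R$ be the right side. For $0\le\rho<R$, the ball $B_\rho=\{v: c_{v,s}\le\rho\}$ contains $s$
and lies in $U$, so $x(\delta^-(B_\rho))\ge1$. An arc $(u,v)$ enters $B_\rho$ only if $v\in U$ and
$\rho\in[c_{v,s},c_{u,s})$, an interval of length at most $c_{u,v}$. Now integrate over
$\rho\in[0,R)$.
\end{proof}

Write $L=c\T x$. Taking $U=V\setminus\{u\}$ shows that $c_{u,s}\le L$ for every arc $(u,s)$. If
$L=0$, all costs vanish. Otherwise apply \eqref{eq:moment} with $r_a=2^{c_a/L}\le 1+c_a/L$ to get
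$\E\,2^{\,c\T z/L}\le e^K$, and use Markov's inequality. In both cases,
\begin{equation}\label{eq:cost}
\Pr[\,c\T z>2KL\,] \;\le\; (e/4)^K \;\le\; n^{-4}.
\end{equation}

\subsection{Patching up}

We use Hoffman's circulation theorem in the following form \cite[Chapter~11]{Schrijver}. For
integral vectors $0\le\ell\le h$, there is an integral circulation $y$ with $\ell\le y\le h$ if and
only if $\ell(\delta^+(U))\le h(\delta^-(U))$ for every cut $U$. One maximum flow computation finds it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:bad} and \eqref{eq:cost}, with probability at least $1-3n^{-4}$ we have
$c\T z\le 2KL$ and
\[
z(\delta^+(U)) \;<\; 2\,z(\delta^-(U)) \qquad\text{for every cut } U.
\]
This implies Hoffman's condition for $\ell=z$ and $h=2z$, so Step~2 finds $y$. Because the
inequality is strict, some arc of $z$ enters every cut. Thus $y$ is a connected Eulerian multigraph
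on $V$, and the resulting tour costs at most $c\T y\le 2\,c\T z\le 4KL$.
\end{proof}

\section{The Integrality Gap without Sampling}\label{sec:det}

Claim~\ref{clm:ball} also bounds the integrality gap directly. Consider the greedy algorithm of
Kleinberg and Williamson (see \cite{W99}). Start with $S=V$. While $|S|\ge2$, choose a directed
cycle within $S$ of minimum mean arc cost, and delete all but one of its vertices from $S$. Such a
cycle can be found in polynomial time \cite{Karp}. Whenever a vertex is deleted, the chosen cycle
joins it to a vertex that stays in $S$. So the chosen cycles together form a connected Eulerian
multigraph on $V$, which we shortcut to a tour.

The next claim is a consequence of the monotonicity theorem of \cite{W90}. We prove it instead with
the usual shortest-path potentials and disjoint balls. Both tools are standard, but we have not seen
them used for this purpose.

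\begin{claim}\label{clm:mean}
Let $x$ be feasible, let $S\subseteq V$ have at least two vertices, and let $\mu$ be the minimum
mean arc cost of a cycle within $S$. Then $|S|\,\mu\le c\T x$.
\end{claim}

\begin{proof}
Under the lengths $c_a-\mu$ there is no negative cycle within $S$. So the shortest-path distances
$p_s$ within $S$, from any fixed vertex of $S$, satisfy $p_{s}+c_{s,s'}\ge p_{s'}+\mu$ for all
distinct $s,s'\in S$. Extend $p$ to $V$ by
\[
p_v \;=\; \min_{s\in S}\,(p_s+c_{s,v}),
\]
and let $\sigma(v)\in S$ attain the minimum. As $\mu\ge0$, this leaves $p$ unchanged on $S$, and we
may take $\sigma(s)=s$ there.

Put $d_{u,v}=p_u+c_{u,v}-p_v$. Then $d$ satisfies the triangle inequality, and $d\T x=c\T x$ because
$x$ is a circulation. Moreover,
\[
d_{u,v} \;=\; p_{\sigma(u)}+c_{\sigma(u),u}+c_{u,v}-p_v \;\ge\; p_{\sigma(u)}+c_{\sigma(u),v}-p_v .
\]
The right side is always nonnegative, and it is at least $\mu$ when $v\in S\setminus\{\sigma(u)\}$.
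For each $s\in S$, apply Claim~\ref{clm:ball} to the costs $d$ and the cut $\sigma^{-1}(s)$. It
shows that the arcs with head in $\sigma^{-1}(s)$ contribute at least $\mu$ to $d\T x$. These $|S|$
sets of arcs are disjoint.
\end{proof}

\begin{theorem}
If $c$ satisfies the triangle inequality, the greedy tour costs at most $2\ln n\cdot c\T x$ for
every feasible $x$.
\end{theorem}

\begin{proof}
Suppose a cycle with $m\ge2$ vertices is chosen when $|S|=k$. Then $|S|$ drops to $k-m+1$, and by
Claim~\ref{clm:mean} the cycle costs at most
\[
\frac{m}{k}\,c\T x \;\le\; \frac{2(m-1)}{k}\,c\T x \;\le\; 2\,c\T x\sum_{j=k-m+2}^{k}\frac1j .
\]
The total is at most $2\,c\T x\sum_{j=2}^n 1/j\le 2\ln n\cdot c\T x$.
\end{proof}

\section{Tight Example}

It is shown in \cite{GHJS} that the sampling step needs $K=\Omega(\log n)$ in the worst case, even
for connectivity. We add that the induction in Claim~\ref{clm:sum} identifies the exact worst case
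for $Z$. Let $x$ be the incidence vector of a tour. Every nonempty even set of its arcs is the set
of tour arcs in $\delta(U)$ for exactly two cuts $U$, and no other sets occur. So $Z$ equals
\[
g_n(t) \;=\; (1+e^{-t})^n+(1-e^{-t})^n-2 .
\]
These functions satisfy $g_1=0$, $g_n(0)=2^n-2$, and $-g_n'=n\,(g_n-g_{n-1})$ for $n\ge2$. The proof
of Claim~\ref{clm:sum} therefore works with $g_n$ in place of $f_n$. Hence, for every $t\ge0$, a
tour maximizes $Z(t)$ among all feasible solutions.

\end{document}
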